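# Adversarial Users in Contextual Bandits with General Policy Classes: The Price of Oracle Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender serves $L$ users, $N$ times each. The good users share a contextual bandit with $A$ actions, and an unknown $\alpha$-fraction of the users are adversarial. We ask how well each good user can compete with an arbitrary class of $e^d$ policies when the class is accessed through $Q$ calls to an optimization oracle. Under mild conditions on the parameters, and for every $Q$ from polynomial to infinite, we show that the minimax regret of a good user is
$$\tilde\Theta\Big(\sqrt{ANd/L}+\alpha\sqrt{AN\,(1+d/\log Q)}\Big).$$
With unlimited computation, the cost of the attack does not depend on the size of the class. With polynomially many calls and constant $\alpha$, collaboration gains only logarithmic factors over learning alone. The lower bound is unconditional. It also covers regression and sampling oracles, and supervised learning from untrusted batches. Finally, we show that polynomially many calls to an oracle for a hinge objective over users recover the optimal statistical rate.

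## 1 Introduction

Recommendation systems learn quickly because they pool feedback from many users, and pooling exposes them to fake accounts. Kwon, Efroni, Caramanis and Mannor (2022) quantified this tension for tabular contextual bandits with $S$ contexts and $A$ actions. They showed that, given enough users, $\tilde O(\min(S,A)\,\alpha/\epsilon^2)$ interactions per user suffice to learn an $\epsilon$-optimal policy. A user learning alone needs order $SA/\epsilon^2$. Much of the benefit of collaboration therefore survives an attack.

Their defense estimates the entire reward table. Large systems have no such table. They have a policy class and a routine that fits it to weighted data, and contextual bandit algorithms are built as reductions to that routine. We determine how much of the benefit survives in this setting.

**Problem Setup.** There are $L$ users, each of whom interacts with the system $N$ times. Good users draw contexts and rewards from one unknown distribution. Up to $\alpha L$ users choose their contexts and rewards adversarially. The learner competes with a class $\Pi$ of at most $e^d$ policies, with no realizability assumption. It may call an optimization oracle for $\Pi$ at most $Q$ times.

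**Goal of the Paper.** We seek the smallest regret that can be guaranteed to every good user. A user learning alone achieves $\tilde O(\sqrt{ANd})$ with polynomially many calls (Agarwal et al., 2014). Without adversaries, collaboration divides this by $\sqrt L$. Kwon et al. left open the extension of their results to function approximation, a regret guarantee holding for all good users, and the correct power of $\alpha$. We address the three questions together, for bounded rewards.

**Main Results.** The minimax regret of a good user is
$$\tilde\Theta\left(\sqrt{\frac{ANd}{L}}+\alpha\sqrt{AN\Big(1+\frac{d}{\ln Q}\Big)}\right).\tag{1}$$
Corollary 5.3 gives the precise range of parameters. When users are plentiful, $L\ge d/\alpha^2$, the rates are as follows, up to logarithms.

| Learner | Regret of a good user |
|---|---|
| One user alone | $\sqrt{ANd}$ |
| Collaboration, polynomially many calls | $\alpha\sqrt{ANd}$ |
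| Collaboration, $Q\le e^d$ calls | $\alpha\sqrt{ANd/\ln Q}$ |
| Collaboration, unlimited computation | $\alpha\sqrt{AN}$ |

- **Computational Barrier:** Adversarial users can hide the optimal policy from the oracle long after the data suffice to identify it. Approaching the statistical rate takes nearly exponentially many calls in $d$ (Section 4).
- **Matching Algorithms:** A budget of $Q$ calls lets the learner audit every coalition of about $\ln Q/\ln L$ users. This gives the optimal trade-off for finding a near-optimal policy (Section 3) and for the regret of every good user (Section 5).
- **A Sufficient Oracle:** The barrier disappears if the oracle can apply a hinge to sums of losses before adding them up (Theorem 5.4).

### 1.1 Comparison to Previous Work

**Bandits with Adversarial Users.** Besides their upper bound, Kwon et al. (2022) proved a lower bound of $\tilde\Omega(\min(S,A)\alpha^2/\epsilon^2)$. Their adversaries complete the law of the good rewards to a sequence of fair coins. We use this idea inside each block of our construction. Mitra et al. (2022) obtained regret $\tilde O((\alpha+1/\sqrt L)\sqrt{dN})$ for linear bandits in dimension $d$, and Chen et al. (2022) studied tabular MDPs. These works do not treat general policy classes or oracle complexity.

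**Learning from Untrusted Batches.** Qiao and Valiant (2018) introduced the non-interactive version of the problem. For classification with VC dimension $d$, Jain and Orlitsky (2020) obtained excess error $\tilde O(\alpha/\sqrt N)$ from enough batches, by a method that is inefficient in general. Konstantinov et al. (2020) compared sources two at a time and obtained $\tilde O(\sqrt{d/(LN)}+\alpha\sqrt{d/N})$. Our filter extends their comparison to coalitions. It follows the principle of Diakonikolas et al. (2019) that deleted good data should be charged to deleted bad data.

Tian, Li and Avella Medina (2026) showed that several families of multitask estimators suffer the term $\alpha\sqrt{d/N}$, and they removed it under convexity assumptions. We show that this term is unavoidable, up to logarithms, for every efficient black-box reduction to empirical risk minimization (ERM).

**Oracle-Efficient Learning.** In contextual bandits, oracle efficiency usually has no statistical cost. This is so for stochastic rewards (Dudík et al., 2011; Agarwal et al., 2014), under realizability (Foster and Rakhlin, 2020), and for oblivious adversarial losses with i.i.d. contexts (Banihashem and Hajiaghayi, 2026). An ERM oracle also yields optimal error when individual samples are contaminated (Klivans et al., 2026). Oracle lower bounds are known for other problems, including online learning (Hazan and Koren, 2016) and multicalibration (Okoroafor, 2026). Our exploration step and the induction over epochs are adapted from Agarwal et al. (2014).

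## 2 Preliminaries

A contextual bandit is a distribution $\mathcal D$ over contexts $s\in\mathcal S$ and reward vectors $\mathbf r\in[0,1]^A$, where $A\ge2$. A randomized policy $p$ has value $V(p)=\mathbb E\sum_a p(a|s)\mathbf r(a)$. The class $\Pi$ consists of at most $e^d$ maps $\mathcal S\to[A]$, where $d\ge1$. Let $\pi^*$ be its best member, and let $\Delta(p)=V(\pi^*)-V(p)$.

The users are split in advance into an unknown good set $\mathcal G$ and an adversarial set $\mathcal B$. We assume $|\mathcal B|\le\alpha L$ for a known $\alpha\in[1/L,1/3]$. The interaction is as follows.

1. In each round $t=1,\dots,N$, the $L$ users arrive one at a time.
2. A good user draws a fresh $(s,\mathbf r)\sim\mathcal D$ and shows $s$. The learner picks an action $a$ and observes $\mathbf r(a)$.
3. An adversarial user shows any context, sees the action, and reports any reward in $[0,1]$.

Adversarial users may know $\mathcal D$, $\Pi$, the algorithm and the entire history. They do not know the coins that the learner has yet to toss.

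**Definition 2.1.** Let $p_{i,t}(\cdot|s)$ be the law of the action given to user $i$ in round $t$, conditional on the past and on the context $s$. The *regret* of a good user $i$ is $\sum_{t\le N}\Delta(p_{i,t})$. An algorithm is *$(\epsilon,\delta)$-PAC* if its output $\hat\pi$ satisfies $\Delta(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. The output need not belong to $\Pi$.

**Definition 2.2.** A function on $\Pi$ is *additive* if it has the form $F(\pi)=c_0+\sum_j c_j(\pi(s_j))$, for finitely many contexts $s_j$ and functions $c_j:[A]\to\mathbb R$. An *oracle call* submits an additive $F$ and receives an exact maximizer in $\Pi$.

This is the usual cost-sensitive classification oracle. The learner knows $d$ and sees $\Pi$ only through the oracle. It may evaluate returned policies for free. We count only oracle calls.

**Notation.** For the upper bounds, fix a confidence level $\delta\in(0,1)$ and put
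$$\ell=\ln(8ALN/\delta),\qquad \bar d=d+\ell,\qquad \kappa=\bar d\Big(\frac1L+\frac{\alpha^2}{k}\Big).$$
The integer $k$, with $1\le k\le\min\{\bar d,\alpha L\}$, is a parameter that controls the running time. We write $v_p(\pi)=\mathbb E_s[1/p(\pi(s)|s)]$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ln(ALNd/\delta)$.

## 3 Warm Up: Finding a Near-Optimal Policy

A large class can overfit any one user, so a single user who looks unusual under some policy proves little. It is much harder to overfit $k$ good users with the same policy. We use this to test groups of users.

### 3.1 Auditing Coalitions

The filter works with *items*, which are either all the single users or all the ordered pairs of distinct users. An item is *clean* if it contains only good users. A *coalition* is a nonempty set of at most $k$ items, no two of which share a user. Each item has a *score*, which is an additive function on $\Pi$.

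**Algorithm 1: Coalition Filter** (inputs: scores, a budget $u>0$, a ratio $\rho\in(0,1)$)

1. Set $\mathcal T=[L]$.
2. Go through all coalitions once. For each one whose users all lie in $\mathcal T$:
   - Call the oracle to find a policy $\pi$ maximizing the coalition's total score.
   - If this total exceeds $\ell u/\rho$, sort the scores of its items at $\pi$ as $z_1\ge z_2\ge\cdots$. Choose $j$ with $z_j>u/(\rho j)$, and delete the users of the first $j$ items from $\mathcal T$.
3. Return $\mathcal T$.

**Lemma 3.1.** *Algorithm 1 is well defined and makes fewer than $L^{2k}$ calls. Every coalition inside the returned set has total score at most $\ell u/\rho$ at every policy. If every family of disjoint clean items has total score at most $u$ at every policy, then at most a $\rho$-fraction of the deleted items are clean.*

### 3.2 Robust Value Estimates

Suppose all users are served by the same randomized policy $p$ for $n$ rounds. Before these rounds, fix an additive function $b\ge v_p$ and a number $\lambda>0$. Put $\nu=\lambda/\alpha$, and call an action *frequent* at $s$ if $p(a|s)\ge\nu$. Define
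$$X_i(\pi)=\frac1n\sum_{t}\frac{r_{i,t}\,\mathbf 1\{a_{i,t}=\pi(s_{i,t})\}}{p(a_{i,t}|s_{i,t})}\,\mathbf 1\{p(a_{i,t}|s_{i,t})\ge\nu\}.\tag{2}$$
Let $x(\pi)$ be its mean for a good user. This is the part of $V(\pi)$ earned on frequent actions.

Run Algorithm 1 on ordered pairs, with budget $2\bar d/(n\nu)$ and ratio $1/4$. The pair $(i,j)$ has score
$$X_i-X_j-2o,\qquad\text{where } o(\pi)=\nu b(\pi)+\frac{\ell}{n\nu}.$$
Let $\hat x$ be the average of $X_i$ over the returned users. It is additive, so the oracle can optimize it.

**Proposition 3.2.** *With probability at least $1-6e^{-\ell}$, every $\pi\in\Pi$ satisfies*
$$|\hat x(\pi)-x(\pi)|\le54\lambda b(\pi)+\frac{300\,\ell\kappa}{n\lambda}.$$

For $\epsilon\le\alpha$, take $p$ uniform, $n=N$, $b=A$ and $\lambda=\epsilon/(216A)$. Then all actions are frequent, so $x=V$. The error is at most $\epsilon/2$ once $N$ exceeds a large constant times $A\ell\kappa/\epsilon^2$. One more call maximizes $\hat x$, which proves the following.

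**Theorem 3.3.** *There is an absolute constant $C$ such that, for $\epsilon\le\alpha$, this procedure makes at most $L^{2k}$ calls and is $(\epsilon,\delta)$-PAC whenever*
$$N\ge \frac{CA\ell\bar d}{\epsilon^2}\Big(\frac1L+\frac{\alpha^2}{k}\Big).$$

Each factor of $k$ saved in the second term is paid for with $L^{2k}$ calls. The next section shows that this exponential cost is necessary.

## 4 Lower Bound

**Theorem 4.1.** *Let $L\ge24/\alpha$, let $Q\ge1$ be an integer, and suppose $m=\lfloor d/\ln(96dQ)\rfloor\ge1$. Put $\ell_0=\ln(48mL)$, and let*
$$0<\eta\le\frac{\alpha}{48}\min\left\{\frac1{\ell_0},\ \sqrt{\frac{Am}{N\ell_0}}\right\}.$$
*For every algorithm making at most $Q$ oracle calls:*

1. *there is an instance on which some good user has expected regret at least $\eta N/3$;*
2. *there is an instance on which $\Delta(\hat\pi)>\eta/10$ with probability greater than $1/3$.*

*In both instances, $\Pi$ contains a policy that is optimal among all policies.*

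Taking $\eta=10\epsilon$ shows that, for $\epsilon\le\alpha/(480\ell_0)$, every $(\epsilon,1/3)$-PAC algorithm needs
$$N=\Omega\left(\frac{\alpha^2Ad}{\epsilon^2\,\ell_0\ln(96dQ)}\right).$$
This matches the second term of Theorem 3.3 up to logarithms.

### 4.1 Erasing One Block

**The class.** A context $s=(g,\tau)$ is uniform on $[m]\times[U]$, where $U=24(LN+1)^2$. We call $g$ its *block* and $\tau$ its *tag*. For each block, draw $K=96mQ$ independent uniformly random functions $h_{g,1},\dots,h_{g,K}:[U]\to[A]$. A policy selects one function in each block, so $|\Pi|\le K^m\le e^d$. The policy $\pi^*$ selects $h_g^*=h_{g,j_g^*}$, where the indices $j^*_g$ are independent and uniform.

**The oracle.** We allow more than Definition 2.2 does. In one call, the learner names an arbitrary function $F_g(j,h)$ for each block. For each $g$, it receives the smallest $j$ maximizing $F_g(j,h_{g,j})$, together with the whole function $h_{g,j}$. An additive objective splits over blocks, so such a call implements an exact oracle.

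**Good users.** Let $\psi(s,a)=1$ if $a=\pi^*(s)$, and $\psi(s,a)=-1/(A-1)$ otherwise. Rewards are Bernoulli with mean $1/2+\eta\psi$. A wrong action costs at least $\eta$, and $\psi$ has mean zero when $\pi^*(s)$ is uniform.

**Adversarial users.** Each user is adversarial independently with probability $\beta=\alpha/2$. All users draw their contexts honestly. Write $\sigma=2r-1$ for the sign of a reward, and let
$$\Lambda_{i,g}=\prod(1+2\eta\psi\sigma),$$
where the product runs over the visits of user $i$ to block $g$ so far. This is the likelihood ratio of a good user against fair coins. The pair $(i,g)$ is *exposed* from the first time that $\Lambda_{i,g}>1+\beta/2$.

Before exposure, an adversarial user $i$ in block $g$ reports a Bernoulli reward with mean
$$\frac12-\eta\,\omega\,\psi,\qquad \omega=\frac{(1-\beta)\Lambda_{i,g}}{1-(1-\beta)\Lambda_{i,g}}.\tag{3}$$
After exposure it reports fair coins in that block. The denominator in (3) is at least $\beta/2$, so $0\le\eta\omega\le1/12$ and the rule is valid.

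Before exposure, the likelihood ratio of an adversarial user against fair coins is $\Lambda'_{i,g}=(1-(1-\beta)\Lambda_{i,g})/\beta$. Indeed, this quantity starts at $1$, and each visit multiplies it by $1-2\eta\omega\psi\sigma$. Hence
$$(1-\beta)\Lambda_{i,g}+\beta\Lambda'_{i,g}=1.\tag{4}$$
Within any one block, the population looks like pure noise.

### 4.2 Hiding All Blocks from the Oracle

The full data set is not pure noise, because the same users lie in every block. A learner with unlimited computation can exploit this correlation. An oracle call cannot, because it is resolved one block at a time.

The learner might still use other blocks to decide which users to trust in block $g$. To rule this out, form a *decoy class* by replacing every $h_g^*$ with a fresh random function. We compare three runs of the algorithm.

| Run | Class used by the oracle | Rewards |
|---|---|---|
| Real | real | as in Section 4.1 |
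| Decoy | decoy | as in Section 4.1 |
| Null | decoy | fair coins |

In both lemmas below we condition on the tags of all contexts, and assume that they are distinct.

**Lemma 4.2.** *Fix a block $g$. Let $E$ be an event determined by the decoy class, the indices $j^*$, the function $h_g^*$, the learner's coins, the contexts and the rewards. Then $\mathbb P_{\rm decoy}(E)\le\mathbb P_{\rm null}(E)+1/(48m)$.*

Say that a call *touches* block $g$ if its answer in that block is $j_g^*$ under either the real class or the decoy class. Let $E_g$ be the event that some call touches block $g$.

**Lemma 4.3.** $\mathbb P_{\rm null}(E_g)\le2Q/K=1/(48m)$.

The event $E_g$ involves only one of the planted functions, so Lemma 4.2 applies to it. If no block is touched, the real and decoy runs coincide. In the decoy run, the learner can only guess $\pi^*(s)$ at a new context. Appendix B completes the proof of Theorem 4.1 along these lines.

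### 4.3 Unlimited Computation

A single block gives the remaining term of (1). The following is a regret version of the lower bound of Kwon et al., for classes that may be much smaller than a full table.

**Proposition 4.4.** *There is an absolute constant $C$ such that the following holds if $L\ge24/\alpha$, $d\ge C\ln(ALN)$ and $N\ge Ad$. For every algorithm, even one given all of $\Pi$, there is an instance on which some good user has expected regret $\Omega(\alpha\sqrt{AN}/\ln L)$.*

## 5 Main Algorithm

To keep regret low, the learner must play apparently poor actions with a small probability $\mu$. Importance-weighted rewards then have range $1/\mu$. Applying the pair filter to all of them would give regret proportional to $\sqrt\alpha$ in place of $\alpha$.

We therefore treat rare actions separately. An adversarial user can report on a rare action only when the learner's coins select it. Its other option is to present many contexts where that action is rare, and we can audit those contexts directly.

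Keep the notation of Section 3.2, and assume $p(a|s)\ge\lambda$ for all $s$ and $a$. Let $Y_i$ be defined as in (2), with "$<\nu$" in place of "$\ge\nu$". For a good user its mean is $y=V-x$. Let
$$Z_i(\pi)=\frac1n\sum_t\mathbf 1\{p(\pi(s_{i,t})|s_{i,t})<\nu\}.$$
Run Algorithm 1 afresh on single users, with
$$\text{scores } Z_i-2\nu b-\frac{\ell}{n},\qquad\text{budget }\frac{\bar d}{n},\qquad\text{ratio }\rho=\min\Big\{\frac12,\frac{\alpha\bar d}{k}\Big\}.$$
Call the result $\mathcal T'$, and put $\hat y=\frac1L\sum_{i\in\mathcal T'}Y_i$. The small ratio prevents the adversary from having the filter delete the few good users who happened to try a rare action.

**Proposition 5.1.** *Let $\zeta=\ell(1+\alpha\bar d/k)$. With probability at least $1-7e^{-\ell}$, every $\pi\in\Pi$ satisfies*
$$|\hat y(\pi)-y(\pi)|\le14\lambda b(\pi)+\frac{10\,\ell\kappa}{n\lambda}+\frac{8\zeta}{n}.$$

**Algorithm 2: Audited Exploration**

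1. Play uniformly for $n_0=\lceil2A\kappa\rceil$ rounds, which form the initial epoch. Set $\hat V\equiv0$.
2. For epoch lengths $n=2n_0,4n_0,\dots$, stopping after $N$ rounds in total:
   - **(a)** Put $\mu=\sqrt{\kappa/(An)}$. Find $\hat\pi\in\arg\max\hat V$, and let $R(\pi)=\hat V(\hat\pi)-\hat V(\pi)$.
   - **(b)** Start with an empty multiset $\mathcal M$ of policies, and write $c(a|s)=\mu\,(1+\#\{\pi\in\mathcal M:\pi(s)=a\})$. Let $\hat{\mathbb E}$ average over all users' contexts in the previous epoch. While the oracle finds a policy with
   $$\hat{\mathbb E}\big[1/c(\pi(s)|s)\big]-R(\pi)/\mu>4A\ell,$$
   add that policy to $\mathcal M$.
   - **(c)** Serve all users for $n$ rounds with the mixture $p$ that gives weight $\mu$ to each action, weight $\mu$ to each member of $\mathcal M$, and the remaining weight to $\hat\pi$.
   - **(d)** Compute $\hat x$ and $\hat y$ from these rounds, with $\lambda=\mu/2000$ and $b=36A\ell+3R/\mu$. Set $\hat V=\hat x+\hat y$.

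**Theorem 5.2.** *Algorithm 2 makes $O(\ell L^{2k}+\ell\sqrt{ALN})$ oracle calls. With probability at least $1-\delta$, every good user has regret*
$$O\left(\ell\sqrt{AN\bar d\Big(\frac1L+\frac{\alpha^2}{k}\Big)}+\ell^2\Big(1+\frac{\alpha\bar d}{k}\Big)\right).$$

Together with Section 4, this determines the whole trade-off.

**Corollary 5.3.** *There is an absolute constant $C$ such that the following holds. Suppose*
$$L\ge24/\alpha,\qquad d\ge C\ln(ALN),\qquad N\ge\max\{Ad,\alpha^{-2}\},\qquad (ALN)^C\le Q\le\infty.$$
*Among algorithms making at most $Q$ calls, the smallest worst-case expected regret of a good user is given by (1), up to powers of $\ln(ALN)$.*

The lower bound exploits the fact that additive objectives cannot see correlations within a user. One nonlinearity is enough to repair this. A *hinge oracle* takes additive functions $F_1,F_2,\dots$ and returns a maximizer of $\sum_j\max\{F_j(\pi),0\}$.

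**Theorem 5.4.** *With a hinge oracle, each run of Algorithm 1 can be replaced by at most $L+1$ calls. The guarantees of Theorems 3.3 and 5.2 then hold with $k=\lfloor\min\{\bar d,\alpha L\}\rfloor$, up to absolute constants. In particular, polynomially many calls give every good user regret $\tilde O(\sqrt{ANd/L}+\alpha\sqrt{AN}+1)$.*

### 5.1 Discussion

**Other Oracles:** The calls allowed in Section 4.1 include looking up a policy by its index. They include weighted regression, with any loss, over the realizable class of mean-reward functions indexed by $\Pi$. Adding independent Gumbel noise to each $F_g(j,\cdot)$ samples an index vector with probability proportional to $e^{F(\pi)}$. Theorem 4.1 therefore holds for any combination of these operations.

**Supervised Learning:** When $A=2$, each interaction in our construction yields a labeled example: the label is the action played if $r=1$, and the other action otherwise. The law of the label does not depend on the action. Thus, for $N\ge d$ and $Q$ as in Theorem 4.1, classification from untrusted batches with $Q$ ERM calls has excess error $\tilde\Omega(\alpha\sqrt{d/(N\ln (2Q))})$. Up to logarithms, the rate of Konstantinov et al. (2020) is optimal among efficient reductions, and the rate of Jain and Orlitsky (2020) cannot be reached by one.

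**The Tabular Case:** Take $d=S\ln A$ and the largest allowed $k$. Every good user then has regret $\tilde O(\sqrt{SAN/L}+\alpha\sqrt{AN}+1)$. Also, $\tilde O(A\alpha^2/\epsilon^2)$ interactions per user suffice when $L\ge S/\alpha^2$. For bounded rewards and $S\ge A$, this settles the statistical side of the questions of Kwon et al. on regret and on $\alpha$.

**Scope:** Theorem 4.1 concerns algorithms that treat the class as a black box. It does not rule out fast algorithms that use the structure of a particular class, as the tabular algorithm of Kwon et al. does.

## 6 Future Work

Our hard class is random. It would be valuable to know whether a class with a polynomial-time agnostic learner can show the same gap under a standard hardness assumption. The lower bound applies to MDPs, which contain contextual bandits, but we have no matching algorithm there. Adapting to an unknown $\alpha$, and allowing the adversary to choose its users during the interaction, also remain open.

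## Appendix A. Deferred Proofs for Section 3

### A.1 Concentration

We use a standard form of Freedman's inequality. Let $\xi_1,\xi_2,\dots$ be adapted to a filtration, let $\mathbb E_t$ denote expectation given the past, and suppose $|\xi_t-\mathbb E_t\xi_t|\le1/\lambda$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the process
$$\exp\Big(\lambda\sum(\xi_t-\mathbb E_t\xi_t)-\lambda^2\sum\mathbb E_t\xi_t^2\Big)$$
is a supermartingale. So, with probability at least $1-e^{-w}$, all partial sums satisfy
$$\sum(\xi_t-\mathbb E_t\xi_t)\le\lambda\sum\mathbb E_t\xi_t^2+w/\lambda.\tag{5}$$
Suppose now that $\xi_t\in[0,1/\lambda]$. Apply (5) to $\xi_t$ with parameter $\lambda$, and to $-\xi_t$ with parameter $\lambda/2$. Each of the following then holds with probability at least $1-e^{-w}$:
$$\sum\xi_t\le2\sum\mathbb E_t\xi_t+w/\lambda,\tag{6}$$
$$\sum\mathbb E_t\xi_t\le2\sum\xi_t+4w/\lambda.\tag{7}$$

With $w=\bar d$, a union bound over $\Pi$ costs $e^{-\ell}$. With $w=\bar d+|I|\ell$, a union bound over $\Pi$ and all sets $I$ of users costs at most $e^{-\ell}(1+e^{-\ell})^L\le2e^{-\ell}$.

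### A.2 Proof of Lemma 3.1

Suppose $z_j\le u/(\rho j)$ for every $j$. There are at most $L$ items in a coalition, so their total would be at most $(1+\ln L)u/\rho\le\ell u/\rho$. Hence the required index exists whenever a test fails. There are at most $(L(L-1))^k<L^{2k}$ coalitions.

A coalition inside the final set was inside $\mathcal T$ when it was examined. It passed the test, since otherwise one of its users would have been deleted.

Finally, suppose that $q\ge1$ of the $j$ items deleted in one step are clean. Their total score exceeds $qu/(\rho j)$ and is at most $u$. Thus $q<\rho j$. Summing over deletions proves the last claim. ∎

### A.3 Proof of Proposition 3.2

For a good user, the summands in (2) lie in $[0,1/\nu]$ and have second moment at most $b(\pi)$. Put $u=\bar d/(n\nu)$. Apply (5) with both signs, first with parameter $\nu$ and then with parameter $\lambda\le\nu$. With probability at least $1-6e^{-\ell}$, at every policy,
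$$\Big|\sum_{i\in I}(X_i-x)\Big|\le|I|\,o+u\quad\text{for all }I\subseteq\mathcal G,\tag{8}$$
$$\Big|\sum_{i\in\mathcal G}(X_i-x)\Big|\le L\lambda b+\frac{\bar d}{n\lambda}.\tag{9}$$

**Deleted good users.** By (8), any family of disjoint clean pairs has total score at most $2u$, so Lemma 3.1 applies. If $J$ pairs are deleted, at least $3J/4$ of them contain an adversarial user. Thus $J\le4\alpha L/3$, and at most $5J/4\le5\alpha L/3$ good users are deleted.

Write $G'=\mathcal G\cap\mathcal T$ and $B'=\mathcal B\cap\mathcal T$. Then $|G'|\ge L-8\alpha L/3\ge L/9$, and so $|B'|\le3|G'|$.

**Retained adversarial users.** Suppose $B'\ne\emptyset$, and let $k'=\min\{k,|B'|,|G'|\}$. Every matching of size $k'$ between $B'$ and $G'$, in either orientation, has total score at most $8\ell u$. Average over a uniformly random matching. Writing $\bar X_I$ for the mean over $I$, we get
$$|\bar X_{B'}-\bar X_{G'}|\le2o+8\ell u/k'.$$
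Since $k\le\alpha L$, we have $|B'|/k'\le3\alpha L/k$. Therefore
$$|B'|\,|\bar X_{B'}-\bar X_{G'}|\le2\alpha Lo+24\ell u\,\alpha L/k.\tag{10}$$
By (8), $|B'|\,|\bar X_{G'}-x|\le\alpha Lo+3u$.

**Total error.** By (8), the deleted good users change the sum in (9) by at most $5\alpha Lo/3+u$. Adding the contributions gives
$$\Big|\sum_{i\in\mathcal T}(X_i-x)\Big|\le L\lambda b+\frac{\bar d}{n\lambda}+5\alpha Lo+\frac{28\ell u\,\alpha L}{k}.$$
Divide by $|\mathcal T|\ge L/9$ and substitute $\nu=\lambda/\alpha$:
$$|\hat x-x|\le54\lambda b+\frac{9\bar d/L+45\alpha^2\ell+252\alpha^2\ell\bar d/k}{n\lambda}.$$
Since $k\le\bar d$, the numerator is at most $300\ell\kappa$. ∎

## Appendix B. Deferred Proofs in Section 4

We draw in advance the classes, the user types, the learner's coins, the $LN$ contexts, and one extra test context. We also draw one uniform variable per arrival to generate its reward. This couples the three runs.

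The $LN+1$ tags fail to be distinct with probability at most $1/48$. By a Chernoff bound, $\mathbb P(|\mathcal B|>\alpha L)\le e^{-\alpha L/6}\le1/48$. The decoy class, the indices $j^*$, and the functions $h_1^*,\dots,h_m^*$ are mutually independent.

### B.1 Proof of Lemma 4.2

**The laws agree in the absence of exposure.** Fix the decoy class, the indices, $h_g^*$, the coins, the contexts and a sequence of rewards. These determine all actions in the decoy and null runs. They also determine whether any pair $(i,g)$ is exposed. Suppose none is.

Given also the types and the other planted functions, this reward sequence has probability
$$2^{-LN}\prod_{g'=1}^m W_{g'},\qquad W_{g'}=\prod_{\text{arrivals in block }g'}(1+2\gamma\psi\sigma),$$
in the decoy run. Here $\gamma$ is $\eta$, $-\eta\omega$ or $0$. It depends only on the user's type and on that user's earlier visits to the same block. In particular, the only planted function on which $W_{g'}$ depends is $h^*_{g'}$.

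For $g'\ne g$, average $W_{g'}$ over $h^*_{g'}$, one tag at a time, starting with the last arrival. The tags are distinct, so the value at the last tag appears only in the last $\psi$, which has mean zero. The last factor therefore averages to $1$. Repeating this gives $\mathbb EW_{g'}=1$, for every assignment of types.

Now average over the independent types. By (4),
$$\mathbb EW_g=\prod_{i=1}^L\big((1-\beta)\Lambda_{i,g}+\beta\Lambda'_{i,g}\big)=1.$$
The reward sequence thus has probability $2^{-LN}$, as it does in the null run.

The two laws agree on all outcomes without exposure in block $g$, so they also give the same total mass to the remaining outcomes. It suffices to bound that mass by $1/(48m)$ in the null run.

**Exposure is unlikely.** Fix a user $i$. Let $\xi_t=\psi\sigma$ if its $t$-th context is in block $g$, and $\xi_t=0$ otherwise. In the null run, the block is uniform, the reward is fair, and the value of $h_g^*$ at the new tag is uniform and independent of the action. Hence $|\xi_t|\le1$, $\mathbb E_t\xi_t=0$, and
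$$\mathbb E_t\xi_t^2=\frac1{m(A-1)}\le\frac2{Am}.$$

We have $\Lambda_{i,g}\le\exp(2\eta\sum\xi_t)$ and $\ln(1+\beta/2)\ge\beta/4$. So exposure requires a partial sum with
$$\sum\xi_t>\frac{\alpha}{16\eta}.\tag{11}$$
By the assumption on $\eta$, the right side is at least $3\max\{\ell_0,\sqrt{N\ell_0/(Am)}\}$. Apply (5) with $w=\ell_0$ and $\lambda=\min\{1,\sqrt{Am\ell_0/N}\}$. It shows that (11) has probability at most $e^{-\ell_0}=1/(48mL)$. A union bound over users finishes the proof. ∎

### B.2 Proof of Lemma 4.3

If a call does not touch block $g$, then both classes give the same answer in that block. Indeed, each answer is the smallest maximizer among the indices $j\ne j_g^*$, where the classes agree.

The null run is independent of $j_g^*$. So the probability that one of its answers in block $g$ equals $j_g^*$ is at most $Q/K$.

Consider a second run with the same fair rewards, whose oracle uses the decoy class with $h_g^*$ restored. This class also consists of independent uniform functions and is independent of $j_g^*$. The same bound $Q/K$ therefore holds for the second run.

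The two runs make identical calls up to and including the first call that touches block $g$. At that call, one of them receives $j_g^*$. Hence $\mathbb P_{\rm null}(E_g)\le2Q/K$. ∎

### B.3 Proof of Theorem 4.1

Condition on distinct tags. By Lemmas 4.2 and 4.3, some $E_g$ occurs in the decoy run with probability at most $2/48$. Otherwise all oracle answers agree, and the real and decoy runs coincide.

In the decoy run, an action depends on the planted functions only through earlier rewards, and hence only through their values at earlier tags. So, even conditional on the types, each action is wrong with probability $1-1/A\ge1/2$. The same holds for an action drawn from the output policy at the test context.

Let $W$ be either the fraction of wrong actions among the arrivals of good users (with $W=1$ if there are none), or the indicator that the test action is wrong. In the real run,
$$\mathbb E\big[W\,\mathbf 1\{|\mathcal B|\le\alpha L\}\big]\ge\frac12-\frac1{48}-\frac2{48}-\frac1{48}=\frac5{12}.$$
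For either choice of $W$, we can therefore fix a class, a policy $\pi^*$ and a set $\mathcal B$ with $|\mathcal B|\le\alpha L$ such that $\mathbb EW\ge5/12$.

With the first choice, some good user has expected regret at least $5\eta N/12$.

With the second, let $W'$ be the probability that the output policy is wrong at a fresh context. Then $\Delta(\hat\pi)\ge\eta W'$, and
$$\frac5{12}\le\mathbb EW'\le\frac1{10}+\frac9{10}\,\mathbb P\Big(W'>\frac1{10}\Big).$$
It follows that $\mathbb P(W'>1/10)>1/3$. ∎

### B.4 Proof of Proposition 4.4

Use the construction of Section 4.1 with
$$m=1,\quad \ell_0=\ln(48L),\quad J=\lceil N\ln A+\ell_0\rceil,\quad K=48LJ,\quad \eta=\frac{\alpha}{80\ell_0}\sqrt{\frac AN}.$$
Give the learner the real class. For $C$ large enough, $K\le e^d$ and $w:=1+\ln K\le N/(8A)$. Condition on distinct tags.

Fix a user and a sequence of $N$ actions. Call a function *close* to the sequence if they agree on more than $7N/(4A)$ of that user's contexts. By (5) with $\lambda=1/2$, a random function is close with probability at most $e^{-w}$. So the probability that at least $J$ functions in the class are close is at most $K^Je^{-wJ}=e^{-J}$. A union bound over the $LA^N$ choices shows that, with probability at least $1-1/48$, every sequence of every user has fewer than $J$ close functions.

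Run the learner with fair coins as rewards. Its actions are then independent of $j^*$. So, except with further probability $LJ/K=1/48$, the policy $\pi^*$ is close to no user's realized sequence. In that case every user has
$$\sum_t\psi_t^2\le\frac{7N}{4A}+\frac{N}{(A-1)^2}\le\frac{4N}{A}.$$
Apply (5) to $\psi_t\sigma_t$, conditional on the class, $j^*$ and the learner's coins, with $\lambda=\sqrt{A/N}$. Except with further probability $1/48$, all partial sums of all users are at most $5\ell_0\sqrt{N/A}=\alpha/(16\eta)$. By (11), nobody is then exposed.

By (4), each reward sequence without exposure has probability $2^{-LN}$ in the real run as well. Accounting for the tags and for $|\mathcal B|$, with probability at least $43/48$ we have $|\mathcal B|\le\alpha L$ and every user receives at least $N/8$ wrong actions. Hence on some instance a good user has expected regret at least $\eta N/10$. ∎

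## Appendix C. Deferred Details in Section 5

### C.1 Proof of Proposition 5.1

Let $z(\pi)$ be the mean of $Z_i(\pi)$ for a good user. Then $0\le y\le z\le\nu b$, where the last step is Markov's inequality. Define
$$\theta=2\nu b+\frac\ell n+\frac{\ell\bar d}{\rho kn}.$$
Since $\alpha\bar d/(\rho k)=\max\{1,2\alpha\bar d/k\}$, we have
$$\alpha\theta\le2\lambda b+2\zeta/n.\tag{12}$$

**Concentration.** With probability at least $1-7e^{-\ell}$, the following hold at every policy:

- **(i)** $\sum_{i\in I}Z_i\le2|I|\nu b+(\bar d+|I|\ell)/n$ for all $I\subseteq\mathcal G$.
- **(ii)** $\sum_{i\in I}Y_i\le2\sum_{i\in I}Z_i+(\bar d+|I|\ell)/(n\lambda)$ for all $I\subseteq[L]$.
- **(iii)** $\sum_{i\in\mathcal B}Y_i\,\mathbf 1\{Z_i\le\theta\}\le2\alpha L\theta+\bar d/(n\lambda)$.
- **(iv)** $|\sum_{i\in\mathcal G}(Y_i-y)|\le L\lambda b+\bar d/(n\lambda)$.

Claims (i) and (iv) follow from (6) and (5), respectively.

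For (ii), each summand of $nY_i$ is at most
$$\xi=\frac{\mathbf 1\{a=\pi(s)\}}{p(\pi(s)|s)}\,\mathbf 1\{p(\pi(s)|s)<\nu\}\in[0,1/\lambda].$$
Given the past and the current context, the mean of $\xi$ is the corresponding summand of $nZ_i$. This holds for adversarial users too, because the learner draws the action. So (6) gives (ii).

For (iii), keep $\xi$ only while the user's running sum for $nZ_i$, including the current context, is at most $n\theta$. This is decided before the action is drawn. The conditional means of the kept terms total at most $n\theta$ per user, and a user with $Z_i\le\theta$ has all its terms kept. Applying (6) over the fixed set $\mathcal B$ gives (iii).

**The error.** By (i), Lemma 3.1 applies. At most $\rho|\mathcal B|/(1-\rho)\le2\rho\alpha L$ good users are deleted. Write
$$\hat y-y=\frac1L\sum_{\mathcal G}(Y_i-y)-\frac{|\mathcal B|}{L}y-\frac1L\sum_{\mathcal G\setminus\mathcal T'}Y_i+\frac1L\sum_{\mathcal B\cap\mathcal T'}Y_i.$$
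We bound the four terms in absolute value.

The first is at most $\lambda b+\ell\kappa/(n\lambda)$, by (iv). The second is at most $\alpha\nu b=\lambda b$.

By (i), (ii) and the choice of $\rho$, the third is at most
$$4\lambda b+\frac{3(\bar d/L+2\rho\alpha\ell)}{n\lambda}\le4\lambda b+\frac{6\ell\kappa}{n\lambda}.$$

For the fourth, let $I$ be the set of users in $\mathcal B\cap\mathcal T'$ with $Z_i>\theta$. Any $k$ of them would form a coalition failing the test, so $|I|<k$. Then $I$ is empty or is itself a coalition that passed, which gives $\sum_IZ_i\le k\theta\le\alpha L\theta$. Apply (ii) to $I$ and (iii) to the other adversarial users. Using $k\le\bar d$ and (12), the fourth term is at most
$$4\alpha\theta+\frac{2\bar d+k\ell}{Ln\lambda}\le8\lambda b+\frac{8\zeta}{n}+\frac{3\ell\kappa}{n\lambda}.$$
Adding the four bounds proves the proposition. ∎

### C.2 The Exploration Distribution

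**Lemma C.1.** *Step (b) of Algorithm 2 ends with $\mu|\mathcal M|\le1/2$ and $\sum_{\pi\in\mathcal M}R(\pi)\le2A\ell$. In each epoch, $v_p\le b$ with probability at least $1-e^{-\ell}$.*

Since $n\ge4A\kappa$, we also have $\mu A\le1/2$. So the mixture in step (c) is well defined.

*Proof.* Consider the potential $\Phi=\hat{\mathbb E}\sum_a\ln(c(a|s)/\mu)$, which starts at zero. Adding $\pi$ to $\mathcal M$ increases it by
$$\hat{\mathbb E}\ln\Big(1+\frac{\mu}{c(\pi(s)|s)}\Big)\ge\frac\mu2\,\hat{\mathbb E}\frac1{c(\pi(s)|s)}\ge2A\ell\mu+\frac{R(\pi)}2.$$
At all times, therefore,
$$2A\ell\mu|\mathcal M|+\frac12\sum_{\pi\in\mathcal M}R(\pi)\le\Phi\le A\ln(1+|\mathcal M|).$$
We have $n\le2N$ and $\kappa\ge1/L$, so $2+1/(2\mu)\le e^\ell$. Thus the right side is at most $A\ell$ as long as $|\mathcal M|\le1+1/(2\mu)$. It follows that $|\mathcal M|$ never exceeds $1/(2\mu)$, and the bound on $\sum R$ follows as well.

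For the last claim, consider all functions $f(s)=1/c(\pi(s)|s)$ arising from a policy and a multiset of size at most $1/(2\mu)$. There are at most $e^{2d/\mu}$ of them, each with values in $[0,1/\mu]$. The previous epoch contains at least $nL/3$ i.i.d. contexts of good users, and they make up at least two thirds of its contexts. By (7) with $w=2\bar d/\mu$, with probability at least $1-e^{-\ell}$ all these functions satisfy
$$\mathbb Ef\le3\hat{\mathbb E}f+\frac{24\bar d}{\mu^2nL}\le3\hat{\mathbb E}f+24A.$$
When step (b) ends, $\hat{\mathbb E}f\le4A\ell+R(\pi)/\mu$ for every $\pi$. Since $p\ge c$, this gives $v_p\le b$. ∎

### C.3 Proof of Theorem 5.2

There are at most $\log_2(2N)\le N$ epochs after the initial one. Each makes $O(L^{2k}+1/\mu)$ calls, and $1/\mu\le\sqrt{2ALN}$. This gives the bound on calls.

Lemma C.1 and Propositions 3.2 and 5.1 hold in all epochs with probability at least $1-14Ne^{-\ell}\ge1-\delta$. Assume that they do.

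Let $\varepsilon_n=C_0(\ell\sqrt{A\kappa/n}+\zeta/n)$, for a large absolute constant $C_0$. Substitute the values of $\lambda$ and $b$ into the two propositions. Since $68\cdot3/2000<1/8$, the estimate $\hat V'$ produced by an epoch of length $n$ satisfies
$$|\hat V'-V|\le R/8+\varepsilon_n\quad\text{on }\Pi.\tag{13}$$

We claim that at the start of the epoch of length $n$,
$$\Delta\le2R+16\varepsilon_n\quad\text{and}\quad R\le2\Delta+16\varepsilon_n\quad\text{on }\Pi.\tag{14}$$
For $n=2n_0$ we have $R=0$, and either $n\le6A\kappa$ or $n\le4$. In both cases $16\varepsilon_n\ge1$, so (14) holds.

Suppose (14) holds for $n$. Then (13) gives $|\hat V'-V|\le\Delta/4+3\varepsilon_n$. It follows that $|\max_\Pi\hat V'-V(\pi^*)|\le3\varepsilon_n$. The new gap estimate $R'$ therefore satisfies
$$|R'-\Delta|\le\Delta/4+6\varepsilon_n.$$
Hence $\Delta\le\frac43R'+8\varepsilon_n$ and $R'\le\frac54\Delta+6\varepsilon_n$. Since $\varepsilon_n\le2\varepsilon_{2n}$, this proves (14) for $2n$.

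By (14), Lemma C.1 and $R(\hat\pi)=0$, every round of the epoch has
$$\Delta(p)\le A\mu+2\mu\sum_{\pi\in\mathcal M}R(\pi)+16\varepsilon_n=O(\varepsilon_n).$$
Summing $n\varepsilon_n$ over the doubling lengths $n\le2N$ gives $O(\ell\sqrt{A\kappa N}+\ell\zeta)$. The initial epoch adds at most $\min\{N,n_0\}\le\sqrt{2A\kappa N}+1$. All users are served by the same policies, so the bound holds for each good user. ∎

### C.4 Proof of Corollary 5.3

**Upper bound.** Apply Theorem 5.2 with $\delta=1/N$ and
$$k=\Big\lfloor\min\Big\{\frac{\ln Q}{4\ln L},\ \alpha L,\ \bar d\Big\}\Big\rfloor.$$
For $C$ large, $k\ge1$, the number of calls is at most $Q$, and $\bar d=O(d)$. Moreover,
$$\kappa=O\Big(\frac dL+\alpha^2+\frac{\alpha^2d\ln L}{\ln Q}\Big).$$
The conditions on $N$ give $1+\alpha\bar d/k=O(\alpha\sqrt{N\bar d/k})$, so the additive term is absorbed up to a factor $\ell$. The failure event adds at most $1$ to the expected regret.

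**Lower bound.** If $Q\le e^{d/2}$, then $96d\le Q$ gives $m\ge\max\{1,d/(4\ln Q)\}$. Since $N\ge Am$, Theorem 4.1 yields regret $\Omega(\alpha\sqrt{ANm}/\ell_0)$. If $Q>e^{d/2}$, then $1+d/\ln Q\le3$, and Proposition 4.4 applies. This gives the second term of (1).

For the first term we use the standard lower bound of Agarwal et al. (2012). For $d\ge\ln A$ and $T\ge Ad$, every contextual bandit algorithm has expected regret $\Omega(\sqrt{ATd/\ln A})$ over $T$ steps on some instance with $|\Pi|\le e^d$. With no adversaries, our learner is such an algorithm with $T=LN$. Some user bears at least a $1/L$ share of its regret. ∎

### C.5 Proof of Theorem 5.4

An ordinary call is a hinge call with one term shifted by a large constant. The deletion rule of Algorithm 1, and its analysis in Appendix A.2, apply to any family of disjoint items, whatever its size.

**Single users.** Call the hinge oracle on the scores of all retained users. If the value exceeds $\ell u/\rho$, where $u$ is the budget, apply the deletion rule to the users with positive score and repeat. Otherwise every set of retained users passes the test, so the conclusions of Lemma 3.1 hold.

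**Pairs.** Let $u=\bar d/(n\nu)$, as in Appendix A.3. Call the hinge oracle on the scores of all ordered pairs of retained users. A proper edge coloring of the complete graph splits these pairs into at most $2L$ matchings. If the value exceeds $16L\ell u$, then the positive scores in one matching total more than $8\ell u$. Apply the deletion rule to them and repeat.

Once the value is at most $16L\ell u$, summing over $B'\times G'$ in each orientation gives, at every policy,
$$|B'||G'|\big(|\bar X_{B'}-\bar X_{G'}|-2o\big)\le16L\ell u.$$
Since $|G'|\ge L/9$ and $k\le\alpha L$, this is (10) with $144$ in place of $24$. Only the constant $300$ in Proposition 3.2 changes.

Each repetition deletes a user, so each filter makes at most $L+1$ calls. For the stated $k$, we have $\kappa=O(\bar d/L+\alpha^2)$ and $\zeta=O(\ell+\ell\bar d/L)$. Regret never exceeds $N$, and $\min\{N,\ell^2\bar d/L\}\le\ell\sqrt{N\bar d/L}$. The stated regret bound follows. ∎
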